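# An Iterated Logarithm Law for Connectivity in Consensus over Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract** – *We ask how rarely a time-varying network with noisy links may be connected if $m\ge4$ agents, whose messages carry no sender labels, are to reach consensus. We assume only that every proper group of agents has a member that has heard from outside the group $g(k)$ times by time $k$, for infinitely many unknown $k$. On deterministic doubly stochastic networks with weights bounded below, linear averaging with a non-increasing square-summable stepsize can guarantee consensus if and only if $\sum_k g(k)^{-2}<\infty$. For arbitrary protocols with almost surely bounded signals, we give an exact series test whose boundary is at $\sqrt{k\log\log k}$. We then find the critical value of $c$ in $g(k)=c\sqrt{2k\log\log k}$ for binary inputs, signals in $[0,1]$, Gaussian noise of variance $\sigma^2$, and one incoming message per agent and step. With $\theta^2=e^{1/\sigma^2}-1$, it equals $1/\theta$ for deterministic networks and $(1+1/\sqrt2)/\theta$ for networks that may react to the past. Above this value, the success probability can be made arbitrarily close to one. Below it, no protocol guarantees more than $2/3$, which a shared coin achieves without communication.*

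**Keywords:** Consensus, noisy links, time-varying network, lower bound, law of the iterated logarithm.

## 1 Introduction

Agents that must agree on a value by talking to their neighbors face two obstacles: links come and go, and messages are corrupted. Touri and Nedić [16] overcame both by linear averaging with a diminishing stepsize. They assumed doubly stochastic weights and strong connectivity over every window of $B$ steps. Without noise, such windows are unnecessary, since it is enough that every cut be crossed infinitely often [17]. It is natural to ask how much connectivity the noise really costs, for their algorithm and for any other.

In this paper, we remove the windows and constrain only the number of times a cut has been crossed. This number has to reach a level $g(k)$ at infinitely many times $k$, which the agents do not know. The network may therefore fall apart for arbitrarily long periods. As in the update rule of [16], a receiver sees values and weights but does not use the identity of the sender. We treat the absence of sender labels as part of the model, and we obtain three results for $m\ge4$ agents.

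1. Under the weight and stepsize conditions of [16], the algorithm of that paper can guarantee consensus exactly when $\sum_kg(k)^{-2}<\infty$. Thus $g(k)=\sqrt{k\log k}$ is too little (Proposition 1).
2. If $\sum_n\exp(-Cg(2^n)^2/2^n)<\infty$ for some $C$, a nonlinear protocol with almost surely bounded signals reaches an unbiased consensus with arbitrarily small variance. It needs only a bound on the noise variance, and it does not need balanced weights. If the series diverges for every $C$, all protocols with bounded signals fail under Gaussian noise (Proposition 2).
3. Take binary inputs, signals in $[0,1]$, Gaussian noise, and one incoming message per step. The critical constant in $g(k)=c\sqrt{2k\log\log k}$ is then exactly $1+1/\sqrt2$ times larger for state-dependent networks than for deterministic ones (Proposition 3). If the weights must be doubly stochastic, the same factor is obtained in the limit $m\to\infty$.

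The third result is the main one. A state-dependent network can cross a cut while the noise happens to mask the crossings, and it can retreat otherwise. This suggests a factor of $2$, the full width of the iterated logarithm envelope. However, the abandoned attempts leave a trace of their own, and accounting for it exactly gives $1+1/\sqrt2$.

The closest earlier work is that of Chen, Wang, Chen and Yin [5]. They let the window at time $k$ have length of order $k^\delta$, and they show that $\delta=1/2$ is critical for linear averaging over balanced graphs. Their impossibility result concerns the choice of gains in that algorithm. In contrast, our lower bounds cover nonlinear and randomized protocols with unlimited memory, and they identify the leading constant. The condition in [5] limits every gap, while ours limits none. For $\delta<1/2$ it implies our sufficient conditions on the crossing counts, and for $\delta=1/2$ neither implies the other. Other analyses of linear consensus with link noise include [8, 9, 10, 11].

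Also related is [3], where a rumor is shown to spread slowly because rare informative samples are lost among noisy ones. Hiding a transmission in one of many time slots is due to Bash, Goeckel and Towsley [2], and our Lemma 3 applies their idea to geometrically growing slots. Covert changes to a stationary distribution are studied in [13]. Our protocols borrow iterated logarithm tests [14], truncation of heavy-tailed samples [4], and identification by enumeration [7]. The three-input argument in Lemma 2 is a standard device of distributed computing [6]. We have not found the constant $1+1/\sqrt2$, or the arguments for it in Lemmas 4 and 5, in earlier work.

Section 2 sets up the model and collects some tools. Section 3 builds connected networks that the agents cannot distinguish from a disconnected one. Section 4 gives the protocols and the three thresholds, and Section 5 lists what remains open.

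**Notation and Basic Notions.** The agent set is $V=\{1,\dots,m\}$. A *cut* is a nonempty proper subset of $V$. The all-ones vector is $e$, and $e_i$ is the $i$th unit vector. We write $\bar x$ for the mean of the entries of $x$, and $\mathcal V(x)=\|x-\bar xe\|^2$. Logarithms are natural, and
$$\varphi(k)=\sqrt{2k\log\log(k+2)}.$$
The symbol $E_0$ denotes expectation with respect to independent standard Gaussian variables. All densities are taken relative to their law.

## 2 Distributed Model

Here we specify what the agents may do, what the network must provide, and what counts as success.

### 2.1 Problem Formulation

There are $m\ge4$ agents with deterministic inputs $x_i(0)\in\mathbb R$. At time $k\ge1$, agent $j$ broadcasts a real *signal* $s_j(k)$. Agent $i$ has a set $N_i(k)\subseteq V\setminus\{i\}$ of neighbors and receives
$$y_{ij}(k)=s_j(k)+\zeta_{ij}(k),\qquad j\in N_i(k).$$
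These values arrive as an unordered list without sender labels. Each comes with a weight $w_{ij}(k)>0$, and the weights sum to less than one. The agent then outputs an estimate $x_i(k)$. We complete the weights to a stochastic matrix $W(k)$ by putting the remainder on the diagonal.

A *protocol* is any collection of measurable rules for the signals and estimates. Agent $i$ may use its index, its input, the time, the lists it has received, and a random *seed* shared by all agents. The rules may depend on the problem parameters, such as $m$ and the noise level. The algorithm of [16] is the protocol with $s_i(k)=x_i(k-1)$ and
$$x_i(k)=x_i(k-1)+\alpha_k\sum_{j\in N_i(k)}w_{ij}(k)\big(y_{ij}(k)-x_i(k-1)\big).\tag{1}$$

A network is *deterministic* if its links and weights are fixed in advance. It is *state-dependent* if those of time $k$ may depend on the signals sent up to time $k$, the values received before time $k$, and its own randomization. It is *doubly stochastic* if every $W(k)$ is. It is *single-port* if every agent always has exactly one neighbor, with weight $1/2$.

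We measure the flow into a cut $S$ by
$$f_S(k)=\max_{i\in S}\#\{t\le k:\ N_i(t)\not\subseteq S\}.$$
Let $g$ be a positive non-decreasing function known to the agents.

**Assumption 1.** *For every cut $S$, we have $f_S(k)\ge g(k)$ for infinitely many $k$.*

We call such a network *$g$-connected*. For a state-dependent network, the condition must hold almost surely for every input under the protocol in use. The networks of [16] are $g$-connected with $g(k)=k/(2mB)$.

For the lower bounds we use a weak notion of success. A run with inputs in $\{0,1\}^m$ *succeeds* if all estimates converge to a common finite limit $\gamma$, and if $|\gamma-u|<1/2$ whenever all inputs equal $u$. The *reliability* of a protocol on a class of networks is the infimum of its success probability over the class and over these inputs.

Reliability $2/3$ needs no communication. The seed selects one of three options with equal probabilities: all agents output $0$, all output $1$, or each outputs its own input.

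A protocol is *bounded* if $\sup_{i,k}|s_i(k)|<\infty$ almost surely for binary inputs on every deterministic doubly stochastic network, connected or not. The bound may be random.

### 2.2 Link Noise

Let $F_k$ contain the seed, everything that happened before time $k$, and the signals and links of time $k$.

**Assumption 2.** *There is $\sigma>0$ such that $E[\zeta_{ij}(k)\mid F_k]=0$ and $E[\zeta_{ij}^2(k)\mid F_k]\le\sigma^2$ for all $k$, $i$ and $j\in N_i(k)$.*

The noise is *Gaussian* if, given $F_k$, the variables $\zeta_{ij}(k)$ are independent $N(0,\sigma^2)$. On a single-port network, we write $y_i(k)$ and $\zeta_i(k)$ for the value and the noise received by agent $i$. The constants in our results are
$$\theta^2=e^{1/\sigma^2}-1,\qquad \theta_m^2=\theta^2\Big(1+\frac{1+\theta^2}{\lfloor m/2\rfloor}\Big).\tag{2}$$

### 2.3 Preliminary Results

Besides textbook martingale facts, we use three published results. The first is a special case of the infinite flow theorem [17].

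**Theorem 1.** *Let $A(k)$ be deterministic doubly stochastic matrices with diagonal entries at least $1/2$. Suppose that $\sum_k\sum_{i\in S,j\notin S}A_{ij}(k)=\infty$ for every cut $S$. Then $A(k)\cdots A(t)\to ee^T/m$ as $k\to\infty$, for every $t$.*

The second is a direct consequence of Strassen's functional law of the iterated logarithm [15].

**Theorem 2.** *If $X_t$ are i.i.d. with mean $0$ and variance $1$, then almost surely*
$$\limsup_{k\to\infty}\ \max_{0\le l<k}\frac{X_{l+1}+\dots+X_k}{\varphi(k)}=1.$$

The third is due to von Bahr and Esseen [1].

**Theorem 3.** *For martingale differences $U_n$ and $1\le p\le2$, we have $E|\sum_nU_n|^p\le2\sum_nE|U_n|^p$.*

A Gaussian vector shifted by $d$ has density $\ell_d(z)=\exp(d^Tz-\|d\|^2/2)$, and
$$E_0\ell_d=1,\qquad E_0[\ell_d\ell_{d'}]=e^{d^Td'},\qquad E_0\ell_d^3=e^{3\|d\|^2}.\tag{3}$$
We call a family of functions $h\ge-1$ *$\vartheta$-admissible* if $E_0h=0$, $E_0h^2\le\vartheta^2$, and $E_0|h|^3$ is bounded over the family.

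**Lemma 1.** *Fix $p\in(0,2]$ and an admissible family. Put $\lambda=1+\epsilon h$ and $v=\epsilon^2E_0h^2$. As $\epsilon\to0$, uniformly over the family,*
$$E_0\lambda^p=1+\tfrac{p(p-1)}2v+O(\epsilon^3),$$
$$E_0[\lambda^p\log\lambda]=(p-\tfrac12)v+O(\epsilon^3),\qquad E_0[\lambda^p\log^2\lambda]=O(\epsilon^2).$$

*Proof.* For $a=0,1,2$, the function $(1+x)^p\log^a(1+x)$ differs from its second-order Taylor polynomial at $0$ by at most a constant times $|x|^3$ on $[-1/2,\infty)$. Substitute $x=\epsilon h$ and take expectations. **Q.E.D.**

## 3 Hidden Networks

Throughout this section, the noise is Gaussian and the networks are single-port.

### 3.1 Two Cycles

Let $V_0=\{1,\dots,\lfloor m/2\rfloor\}$ and $V_1=V\setminus V_0$. Arrange each group in a directed cycle, and let $i^-$ be the predecessor of $i$. In the *base network*, agent $i$ always listens to $i^-$, so the two groups never communicate. In the *swap* $(i,j)$, where $i\in V_0$ and $j\in V_1$, agent $i$ listens to $j^-$ and agent $j$ listens to $i^-$. With or without a swap, $W(k)=(I+P)/2$ for a permutation matrix $P$, so $W(k)$ is doubly stochastic.

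On any single-port network, define
$$z_i(k)=\big(y_i(k)-s_{i^-}(k)\big)/\sigma.$$
Let $z^a$ collect these variables over all times and all $i\in V_a$. We have $y_i(k)=s_{i^-}(k)+\sigma z_i(k)$, and $i^-$ lies in the group of $i$. Induction on $k$ therefore gives the following fact.

> The signals and estimates in $V_a$ are functions of the inputs in $V_a$, the seed, and $z^a$. These functions do not depend on the network.

On the base network, the $z_i(k)$ are independent standard Gaussians, independent of the seed. A possibly random network is *$\delta$-hidden* from a protocol if, for every binary input and $a=0,1$, the joint law of the seed and $z^a$ is within total variation distance $\delta$ of its law on the base network.

**Lemma 2.** *If a network is $\delta$-hidden from a protocol, then for some binary input the success probability is at most $(2+4\delta)/3$.*

*Proof.* Let $H_0$ be the event that $x_1(k)$ converges to a limit below $1/2$. Let $H_1$ be the event that $x_m(k)$ converges to a limit above $1/2$. Let $q_a$ be the probability of $H_a$ on the base network when all inputs in $V_a$ equal $a$.

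If all inputs in $V$ equal $a$, success implies $H_a$, so it has probability at most $q_a+\delta$. If the inputs are $0$ on $V_0$ and $1$ on $V_1$, success implies that $H_0$ or $H_1$ fails. It then has probability at most $2-q_0-q_1+2\delta$. The three bounds sum to $2+4\delta$. **Q.E.D.**

Both constructions below use the same schedule. Fix an integer $R\ge2$, and let the *block* $J_n$ consist of the times in $(R^{n-1},R^n]$. Let $n$ range over an infinite set $\mathcal I$, along which $\epsilon_n\to0$ and $\epsilon_n|J_n|\ge n^2$ eventually. Finitely many $n$ may always be discarded.

*Mark* each time in $J_n$ independently with probability $\epsilon_n$, and let $M_n$ be the number of marks in $J_n$. By Chebyshev's inequality and the Borel–Cantelli lemma,
$$M_n/(\epsilon_n|J_n|)\to1\quad\text{almost surely.}\tag{4}$$
Our networks will differ from the base network only at marked times, and we will arrange that almost surely
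$$\text{for every cut }S,\quad f_S(R^n)\ge M_n\ \text{ for infinitely many }n\in\mathcal I.\tag{5}$$
Only the cuts $V_0$ and $V_1$ need attention. Any other cut $S$ contains some $i$ with $i^-\notin S$, so $f_S(R^n)\ge|J_n|-M_n\ge M_n$ for large $n$.

### 3.2 Deterministic Switching

The first network is drawn at random before the run, so each of its realizations is deterministic.

**Lemma 3.** *Let $\mu>0$ and $\vartheta^2=e^{\mu^2}-1$. Suppose that for some $\beta>1/2$,*
$$\sum_{n\in\mathcal I}\exp\big(-\beta\vartheta^2\epsilon_n^2|J_n|\big)=\infty.$$
*Then for every $\delta>0$ there is a random doubly stochastic network, independent of the seed and the noise, that satisfies (5). It is $\delta$-hidden from every protocol whose signals lie in a fixed interval of length $\mu\sigma$.*

*Proof.* Fix $1<p<\min\{2,2\beta\}$ and put $a_n=\beta\vartheta^2\epsilon_n^2|J_n|$. Choose successive disjoint finite sets $I_1,I_2,\dots\subset\mathcal I$ of large indices such that $Z_r=\sum_{n\in I_r}e^{-a_n}$ satisfies
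$$4Z_r^{1-p}\le(\delta2^{-r})^p.$$
Independently for each $r$, draw $\nu_r\in I_r$ with probabilities $\pi_n=e^{-a_n}/Z_r$. Apply the swap $(1,m)$ at every marked time of $J_{\nu_r}$. Then (5) holds.

Let stage $r$ run from the end of stage $r-1$ to the end of the last block indexed by $I_r$. Condition on the seed and on all earlier stages. Suppose that $\nu_r=n$ and $k\in J_n$. A swap at time $k$ shifts $z_1(k)$ by
$$d_k=\big(s_{m^-}(k)-s_{1^-}(k)\big)/\sigma,\qquad |d_k|\le\mu,$$
and it leaves the other coordinates in $V_0$ unchanged. The mark and the noise at time $k$ are independent of $d_k$ and of the past. Hence, given the earlier values of $z^0$, the vector $z^0(k)$ has density $1+\epsilon_nh$, where $1+h$ is a mixture of the functions $\ell_{de_1}$ with $|d|\le\mu$. By (3) and Jensen's inequality, these functions $h$ form a $\vartheta$-admissible family.

Let $L_n$ be the product of these conditional densities over $J_n$. The density of $z^0$ over the stage is $\sum_{n\in I_r}\pi_nL_n$. Under $E_0$, the variables $L_n-1$ are martingale differences. Since $p/2<\beta$, Lemma 1 gives $E_0L_n^p\le e^{(p-1)a_n}$ for large $n$. Using Theorem 3 and $|L_n-1|^p\le1+L_n^p$, we obtain
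$$E_0\Big|\sum_{n\in I_r}\pi_nL_n-1\Big|^p\le4\sum_{n\in I_r}\pi_n^pe^{(p-1)a_n}=4Z_r^{1-p}.$$
Thus the conditional law of $z^0$ in stage $r$ is within $\delta2^{-r}$ of the Gaussian law. Coupling stage by stage bounds the total distance by $\delta$. The argument for $z^1$ is the same. **Q.E.D.**

### 3.3 State-Dependent Switching

The second network tries many blocks, and it abandons a block as soon as the evidence against it passes a moving boundary.

**Lemma 4.** *Let $0<b<1+1/\sqrt2$, let $\vartheta$ be $\theta$ or $\theta_m$, and for all large $n$ define $\epsilon_n$ by*
$$\vartheta^2\epsilon_n^2|J_n|=2b^2\log n.\tag{6}$$
*For every $\delta>0$ there is a state-dependent network that, for every protocol with signals in $[0,1]$, satisfies (5) and is $\delta$-hidden. If $\vartheta=\theta_m$, the network is doubly stochastic.*

*Proof.* We describe the network, bound its visibility, and then show that it crosses both cuts often enough.

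*Rewiring.* In even blocks, a *rewiring* makes agent $1$ listen to $V_1$. If $\vartheta=\theta$, agent $1$ listens to $m^-$ and nothing else changes. If $\vartheta=\theta_m$, we apply the swap $(1,j)$ with a fresh uniform $j\in V_1$. In odd blocks, we do the same with the roles of $(1,V_0)$ and $(m,V_1)$ exchanged.

A rewiring at time $k$ gives the whole vector $z(k)$ a density $1+h_k$ that is determined by the current signals. In the first case it is $\ell_{de_1}$ with $|d|\le1/\sigma$. In the second case it is the average over $j$ of $\ell_{d_j(e_1-e_j)}$ with $|d_j|\le1/\sigma$. By (3), this average has second moment at most
$$e^{1/\sigma^2}+\frac{e^{2/\sigma^2}-e^{1/\sigma^2}}{\lfloor m/2\rfloor}=1+\theta_m^2.$$
In both cases, the functions $h_k$ form a $\vartheta$-admissible family.

*Attempts.* Put $q=2-\sqrt2$. Since $(1-q)(1+1/\sqrt2)=1/\sqrt2$, we can fix $\kappa>0$ with
$$(1-q)^2b^2+2\kappa\le\tfrac12.\tag{7}$$
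In each block $n\ge n_0$, the network makes an *attempt* with probability $\pi_n=n^{-1/2-\kappa}$, independently of the past. For $k\in J_n$, define
$$\lambda_k=1+\epsilon_nh_k(z(k)),\qquad c_k=E_0(1+\epsilon_nh_k)^q,\qquad v_k=\epsilon_n^2E_0h_k^2,$$
where the last two expectations are over the argument of $h_k$. With products over the times $t\le k$ in $J_n$, let
$$L_k=\prod_t\lambda_t,\qquad \Lambda_k=\prod_t\frac{\lambda_t^q}{c_t}.$$
During an attempt, the network rewires at every marked time. It abandons the attempt after the first time $k$ at which
$$L_k^2>n^\kappa\Lambda_k.\tag{8}$$
Let $\tau$ be that time. If (8) never occurs in $J_n$, call the attempt *complete* and put $\tau=R^n$.

Condition on the seed and on everything before $J_n$. Each $h_k$ is then a function of the earlier values of $z$. Under $E_0$, both $L_k$ and $\Lambda_k$ are martingales with mean one. During an attempt, $z$ has density $L_\tau$ over the block.

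*Visibility.* On $\{k\le\tau\}$ we have $L_{k-1}^2\le n^\kappa\Lambda_{k-1}$. Orthogonality of martingale increments and (6) give
$$E_0(L_\tau-1)^2=\sum_{k\in J_n}E_0\big[\mathbf 1_{\{k\le\tau\}}L_{k-1}^2v_k\big]\le2b^2n^\kappa\log n.$$
The conditional density of $z$ over the block is $1+\pi_n(L_\tau-1)$. It depends on the past only through the seed and the earlier values of $z$, and its second moment is at most $1+2b^2n^{-1-\kappa}\log n$. Consequently, over any finite horizon, the density of $z$ given the seed has second moment at most
$$\prod_{n\ge n_0}\big(1+2b^2n^{-1-\kappa}\log n\big).$$
This product tends to $1$ as $n_0\to\infty$. By the Cauchy–Schwarz inequality, the network is $\delta$-hidden when $n_0$ is large.

*Completion.* Let $P_q$ be the law on the block with density $\Lambda_{R^n}$. By Lemma 1, under $P_q$ the variable $\log\lambda_k$ has conditional mean $(q-\frac12)v_k+O(\epsilon_n^3)$ and conditional variance $O(\epsilon_n^2)$. Also, $\log c_k=\frac{q(q-1)}2v_k+O(\epsilon_n^3)$. Up to $O(\epsilon_n^3)$, the conditional mean increments of $\log(L_k^2/\Lambda_k)$ and $\log(L_k/\Lambda_k)$ are therefore, respectively,
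$$\Big[(2-q)(q-\tfrac12)+\tfrac{q(q-1)}2\Big]v_k=\Big[-\tfrac{q^2}2+2q-1\Big]v_k=0,$$
$$\Big[(1-q)(q-\tfrac12)+\tfrac{q(q-1)}2\Big]v_k=-\tfrac{(1-q)^2}2v_k.$$
The first identity is the reason for our choice of $q$.

By (6), we have $\sum_kv_k\le2b^2\log n$ and $\epsilon_n^3|J_n|\to0$. The martingale part of $\log L_k$ has variance $O(\log n)$ under $P_q$. By Kolmogorov's maximal inequality, it stays within $\frac\kappa4\log n$ throughout the block with $P_q$-probability at least $1/2$. This holds for all large $n$, uniformly in the conditioning. On that event, (8) never occurs, and
$$L_{R^n}/\Lambda_{R^n}\ge n^{-(1-q)^2b^2-\kappa}.$$
An attempt is therefore complete with probability
$$E_0\big[L_{R^n}\mathbf 1_{\text{complete}}\big]=E_{P_q}\Big[\frac{L_{R^n}}{\Lambda_{R^n}}\mathbf 1_{\text{complete}}\Big]\ge\tfrac12n^{-(1-q)^2b^2-\kappa}.$$
By (7), block $n$ contains a complete attempt with conditional probability at least $1/(2n)$. The conditional Borel–Cantelli lemma gives infinitely many complete attempts in even blocks and infinitely many in odd blocks. A complete attempt rewires at all $M_n$ marked times, so (5) follows. **Q.E.D.**

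## 4 Convergence Results

We now determine the connectivity required by algorithm (1) and by general protocols.

### 4.1 Linear Averaging

**Proposition 1.** *Let Assumption 2 hold, and let $\eta\in(0,1/2]$. Consider the deterministic, doubly stochastic, $g$-connected networks whose positive weights are at least $\eta$. Some non-increasing square-summable stepsize $\alpha_k\in(0,1]$ makes (1) converge almost surely to a consensus, on all these networks and for all inputs, if and only if $\sum_kg(k)^{-2}<\infty$.*

*Proof.* Write (1) as $x(k)=A(k)x(k-1)+\alpha_k\xi(k)$, where $A(k)=(1-\alpha_k)I+\alpha_kW(k)$. The vector $\xi(k)$ has conditional mean zero and $E[\|\xi(k)\|^2\mid F_k]\le m\sigma^2$.

Suppose that the series converges, and take $\alpha_k=\min\{1/2,1/g(k)\}$. Fix a cut $S$ and a time $k_0$. For infinitely many $k$,
$$\sum_{t=k_0+1}^k\ \sum_{i\in S,j\notin S}A_{ij}(t)\ge\eta\alpha_k\big(g(k)-k_0\big),$$
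and the right side tends to $\eta$. The tails of this series do not vanish, so it diverges and Theorem 1 applies. With $\Phi(k,t)=A(k)\cdots A(t)$ and $\Phi(k,k+1)=I$, dominated convergence gives
$$E\mathcal V(x(k))=\mathcal V\big(\Phi(k,1)x(0)\big)+\sum_{t\le k}\alpha_t^2E\mathcal V\big(\Phi(k,t+1)\xi(t)\big)\to0.$$
As in [16], $\mathcal V(x(k))+m\sigma^2\sum_{t>k}\alpha_t^2$ is a nonnegative supermartingale. Hence $\mathcal V(x(k))\to0$ almost surely. The average $\bar x(k)$ is a martingale bounded in $L^2$, so it converges as well.

Now suppose that the series diverges, and fix a stepsize. The series still diverges over $\{k:g(k)\le k/4\}$, while $\sum_k\alpha_{\lceil k/2\rceil}^2<\infty$. We can therefore choose times $k_r\ge4k_{r-1}$, starting from $k_0=1$, such that
$$g(k_r)\le k_r/4,\qquad \sum_{r\ge1}\alpha_{\lceil k_r/2\rceil}\lceil g(k_r)\rceil\le\tfrac12.$$
Use the base network, and apply the swap $(1,m)$ at the last $\lceil g(k_r)\rceil$ times up to each $k_r$. At least $k_r/4$ of the first $k_r$ times have no swap, so this network is $g$-connected.

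Take inputs $0$ on $V_0$ and $1$ on $V_1$. The expected estimates stay in $[0,1]$. Their sum over either group changes only at a swap, and then by at most $\alpha_k/2$. Thus $Ex_1(k)\le1/4$ and $Ex_m(k)\ge3/4$ for all $k$. Since the iterates are bounded in $L^2$, this rules out almost sure consensus. **Q.E.D.**

### 4.2 Protocols with Bounded Signals

For general protocols, the relevant condition is
$$\sum_n\exp\Big(-C\,\frac{g(2^n)^2}{2^n}\Big)<\infty\quad\text{for some }C>0.\tag{9}$$
It holds for $g=c\varphi$ with any $c>0$, and it fails when $g=o(\varphi)$.

**Proposition 2.**

*(a) Suppose that (9) holds, and let $Q$ be a positive integer. There is a bounded protocol with the following property. Under Assumption 2, on every $g$-connected network, deterministic or state-dependent, all estimates almost surely equal a common value $\gamma$ after a finite time, and*
$$E[\gamma]=\bar x(0),\qquad \operatorname{Var}(\gamma)\le\frac1{4mQ^2}.$$
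*For binary inputs, $\gamma=\bar x(0)$, so the reliability is $1$.*

*(b) Suppose that (9) fails and the noise is Gaussian. Then every bounded protocol has reliability at most $2/3$, even on the deterministic, doubly stochastic, single-port, $g$-connected networks.*

*Proof.* (a) Replacing $g(k)$ by $\min\{g(k),k^{2/3}\}$ preserves (9) and Assumption 1, so assume that $g(k)\le k^{2/3}$. Put $v=m\sigma$ and $\Delta=v\sqrt{512C}$.

Each agent rounds its input, independently and without bias, to an adjacent point $q_i$ of $\mathbb Z/Q$. Fix a list $u(1),u(2),\dots$ in which every vector of $(\mathbb Z/Q)^m$ occurs infinitely often. Call the *level* $l$ *acceptable* to agent $i$ if $u_i(l)=q_i$. Agent $i$ starts at its least acceptable level. While at level $l_i$, it broadcasts $\Delta l_i$ and outputs the mean of the entries of $u(l_i)$.

For $n\ge1$, put $K=2^{n+1}$, $t_n=\Delta g(2^n)/8$ and $a_n=Kv^2/t_n$. Note that $a_n\to\infty$. Let $\chi_n$ truncate a number to $[-a_n,a_n]$. At the end of time $K$, agent $i$ uses its current level to compute
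$$T_i(n)=\sum_{k\le K}\chi_n\Big(\sum_{j\in N_i(k)}\big(y_{ij}(k)-\Delta l_i\big)\Big).$$
If $T_i(n)>4t_n$, it moves to its next acceptable level.

We first control the noise. Fix $S\subseteq V$ and $i\in S$. Put $\omega_k=\mathbf 1_{\{N_i(k)\not\subseteq S\}}$ and $\xi_k=\sum_{j\in N_i(k)}\zeta_{ij}(k)$, and define
$$Z_{i,S}(n)=\sum_{k\le K}\big[\chi_n(\xi_k+\Delta\omega_k)-\Delta\omega_k\big].$$
Once $a_n\ge2\Delta$, the conditional mean of each term has absolute value at most
$$E\big[(|\xi_k|-a_n/2)_+\mid F_k\big]\le v^2/(2a_n).$$
These means contribute at most $t_n/2$ in total. The centered terms are bounded by $2a_n$ and have conditional variance at most $v^2$. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to the centered terms multiplied by $\pm1/(2a_n)$. Markov's inequality then gives
$$P\big(|Z_{i,S}(n)|>2t_n\big)\le2\exp\Big(-\frac{t_n^2}{4Kv^2}\Big)=2\exp\Big(-C\frac{g(2^n)^2}{2^n}\Big).$$
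By (9), almost surely there is $n_0$ such that $|Z_{i,S}(n)|\le2t_n$ for all $n\ge n_0$ and all $i,S$.

Choose a level $l^*$ that is acceptable to all agents and exceeds all levels used up to time $2^{n_0+1}$. Suppose that no level has exceeded $l^*$ so far. An agent at $l^*$ has $T_i(n)\le Z_{i,V}(n)\le2t_n$, so it stays. An agent below $l^*$ cannot skip $l^*$. By induction, the levels are bounded and hence eventually constant. This step did not use connectivity, so the protocol is bounded.

Let $S$ be the set of agents with the lowest final level, and suppose that $S\ne V$. By Assumption 1 and the monotonicity of $g$, some $i\in S$ has $\sum_{k\le2^{n+1}}\omega_k\ge g(2^n)$ for infinitely many $n$. For every time $k$ after the levels have settled, the argument of $\chi_n$ in $T_i(n)$ is at least $\xi_k+\Delta\omega_k$. Since $\chi_n$ is monotone and $1$-Lipschitz, the earlier times cost only a finite random amount that does not depend on $n$. Along these $n$,
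$$T_i(n)\ge Z_{i,S}(n)+8t_n-O(1)\ge6t_n-O(1).$$
By (9), $t_n\to\infty$, so agent $i$ moves again, a contradiction.

All agents thus end at one level, which is acceptable to all of them. Hence $\gamma=\frac1m\sum_iq_i$, and the stated properties follow.

(b) Fix a bounded protocol and $\delta>0$. Choose $M$ such that, on the base network and for each binary input, some signal leaves $[-M,M]$ with probability at most $\delta$. Let the *truncated protocol* follow the same rules but truncate each broadcast to $[-M,M]$.

Apply Lemma 3 with $\mu=2M/\sigma$, $R=2$, $\beta=1$, and
$$\mathcal I=\{n:g(2^n)\le2^{2n/3}\},\qquad \epsilon_n=2^{2-n}\max\{g(2^n),2^{n/2}\}.$$
Here $\epsilon_n^2|J_n|\le8+8g(2^n)^2/2^n$. The indices outside $\mathcal I$ contribute a finite amount to the series in (9), so the series in Lemma 3 diverges. Since $\epsilon_n|J_n|\ge2g(2^n)$, relations (4) and (5) show that almost every realization of the network is $g$-connected.

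This network is $\delta$-hidden from the truncated protocol. Whether a truncation ever takes effect in $V_a$ is determined by the seed and $z^a$, so this event has probability at most $2\delta$. Outside an event of probability $4\delta$, the two protocols therefore have the same run. By Lemma 2, for some input the original protocol succeeds with probability at most $(2+4\delta)/3+4\delta$. The same bound holds for some $g$-connected realization. Let $\delta\to0$. **Q.E.D.**

### 4.3 Exact Constants

The protocol of Proposition 2 compensates for a small $c$ in $g=c\varphi$ by using large signals. When the signal range is fixed, the value of $c$ matters. In this subsection, the inputs are binary, the noise is Gaussian, and the networks are single-port.

Fix $\kappa,H>0$, and let
$$\psi(y)=\frac1\theta\Big(\exp\frac{2y-1}{2\sigma^2}-1\Big).$$
In the *alarm protocol*, each agent holds a bit, initially its input, which it broadcasts and outputs. An agent $i$ holding $0$ computes $Y_t=\psi(y_i(t))$. It changes its bit permanently to $1$ at the first time $k$ at which either of the following holds:
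$$\max_{0\le l<k}\ \sum_{t=l+1}^kY_t>(1+\kappa)\varphi(k)+H,\tag{10}$$
$$\sum_{t=1}^k\frac{Y_t}{\sqrt t}>(\log k)^{1/2+\kappa}+H.\tag{11}$$
Test (10) detects one large burst of crossings. Test (11) detects many small ones, and it is this test that exposes abandoned attempts.

Fix an agent $i$, and let $\omega_t\in\{0,1\}$ be the bit broadcast by its neighbor at time $t$. Then $\omega_t$ is $F_t$-measurable, and
$$Y_t=X_t+\omega_tD_t,\qquad X_t=\psi(\zeta_i(t)),\qquad D_t=\psi(1+\zeta_i(t))-\psi(\zeta_i(t)).$$
The pairs $(X_t,D_t)$ are i.i.d. with all moments finite. Moreover,
$$EX_t=0,\qquad EX_t^2=1,\qquad X_t\ge-1/\theta,\qquad D_t>0,\qquad ED_t=\theta.$$
Put $\Omega(k)=\sum_{t\le k}\omega_t$ and $G(k)=\sum_{t\le k}\omega_tD_t$. The strong law for martingales gives
$$G(k)/\Omega(k)\to\theta\quad\text{almost surely on }\{\Omega(k)\to\infty\}.\tag{12}$$
The series $\sum_{t\ge2}X_tt^{-1/2}(\log t)^{-1/2-\kappa}$ has summable variances. By Kronecker's lemma,
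$$\sum_{t\le k}X_t/\sqrt t=o\big((\log k)^{1/2+\kappa}\big)\quad\text{almost surely.}\tag{13}$$

**Lemma 5.** *On any state-dependent single-port network, almost surely on the event that neither (10) nor (11) ever holds,*
$$\limsup_{k\to\infty}\frac{\Omega(k)}{\varphi(k)}\le\frac{(1+\kappa)\big(1+\sqrt{1/2+2\kappa}\big)}{\theta}.$$

*Proof.* Call the event in the statement $\mathcal E$, and put $\rho=1+\kappa$. Let $\tau_n$ be the first time $k$ with $G(k)\ge\rho^{n/2}$. These are non-decreasing stopping times for the filtration $\mathcal G_k=F_{k+1}$. Call $n$ *active* if $\tau_n\le\rho^n$.

*Few indices are active.* On $\mathcal E$, the failure of (11) together with (13) gives
$$\sum_{t\le k}\omega_tD_t/\sqrt t=O\big((\log k)^{1/2+\kappa}\big).$$
The number of active $n\le N$ is therefore at most
$$\sum_{n\le N}\rho^{-n/2}G(\lfloor\rho^n\rfloor)\le\frac1{1-\rho^{-1/2}}\sum_{t\le\rho^N}\frac{\omega_tD_t}{\sqrt t}=O(N^{1/2+\kappa}).$$
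Put $p_n=n^{-1/2-2\kappa}$. Grouping the indices dyadically shows that
$$\sum_{n\text{ active}}p_n<\infty\quad\text{on }\mathcal E.\tag{14}$$

*At active indices, the noise is not very negative.* Let $a_n=\sqrt{(1+4\kappa)\rho^{n+1}\log n}$. Call $n$ *bad* if it is active and $\sum_{\tau_n<t\le k}X_t<-a_n$ for some $k\le\rho^n$.

Since $X_t\ge-1/\theta$, for $\lambda\ge0$ we have
$$e^{-\lambda X_t}\le1-\lambda X_t+\tfrac12e^{\lambda/\theta}\lambda^2X_t^2.$$
Hence $Ee^{-\lambda X_t}\le e^{\rho\lambda^2/2}$ for small $\lambda$. Take $\lambda=a_n/\rho^{n+1}$, which tends to zero. The maximal inequality for the exponential supermartingale started at $\tau_n$ gives, for all $n$ beyond some constant $n_1$,
$$P(n\text{ bad}\mid\mathcal G_{\tau_n})\le\mathbf 1_{\{n\text{ active}\}}\exp\Big(-\frac{a_n^2}{2\rho^{n+1}}\Big)=\mathbf 1_{\{n\text{ active}\}}\,p_n.$$
The sum $\Sigma_n=\sum_{l\le n}p_l\mathbf 1_{\{l\text{ active}\}}$ is $\mathcal G_{\tau_n}$-measurable, because $\tau_l\le\tau_n$ for $l\le n$. For every integer $K$, it follows that
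$$E\,\#\{n\ge n_1:\ n\text{ bad},\ \Sigma_n\le K\}\le E\sum_np_n\mathbf 1_{\{n\text{ active}\}}\mathbf 1_{\{\Sigma_n\le K\}}\le K.$$
By (14), almost surely on $\mathcal E$ only finitely many $n$ are bad.

*Conclusion.* Work on $\mathcal E$, and let $k\in(\rho^{n-1},\rho^n]$ be large. If $k<\tau_n$, then $G(k)<\rho^{n/2}=o(\varphi(k))$. Otherwise $n$ is active and not bad, and the failure of (10) gives
$$G(k)=G(\tau_n)+\sum_{\tau_n<t\le k}(Y_t-X_t)\le\rho^{n/2}+\max_{t\le k}D_t+\rho\varphi(k)+H+a_n.$$
We have $\max_{t\le k}D_t=o(\sqrt k)$ almost surely, since $ED_t^2<\infty$. Also, $a_n/\varphi(k)\le\rho\sqrt{1/2+2\kappa}+o(1)$. Therefore
$$\limsup_k\,G(k)/\varphi(k)\le\rho\big(1+\sqrt{1/2+2\kappa}\big).$$
If $\Omega(k)$ is bounded, the claim is trivial. Otherwise it follows from (12). **Q.E.D.**

We can now match the constructions of Section 3.

**Proposition 3.** *Let $m\ge4$, let the noise be Gaussian, and let $g=c\varphi$ with $c>0$. For each of the following classes of single-port $g$-connected networks, let $r^*$ be the supremum of the reliability over all protocols with signals in $[0,1]$. With $\theta$ and $\theta_m$ as in (2), we have:*

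| Networks | $r^*=2/3$ if | $r^*=1$ if |
|---|---|---|
| (a) deterministic, with or without double stochasticity | $c<1/\theta$ | $c>1/\theta$ |
| (b) state-dependent | $c<(1+1/\sqrt2)/\theta$ | $c>(1+1/\sqrt2)/\theta$ |
| (c) state-dependent and doubly stochastic | $c<(1+1/\sqrt2)/\theta_m$ | $c>(1+1/\sqrt2)/\theta$ |

*In the last column, the alarm protocol with small $\kappa$ reaches agreement almost surely in finite time. Its only possible error is to agree on $1$ when all inputs are $0$, and the probability of this error tends to $0$ as $H\to\infty$.*

*Proof.* We begin with the middle column. Reliability $2/3$ is always attainable, so we need only the upper bound. Let $\vartheta=\theta$ in (a) and (b), and let $\vartheta=\theta_m$ in (c). Choose $b>c\vartheta$, with $b<1$ in (a) and $b<1+1/\sqrt2$ in (b) and (c). Choose $R$ with $b\sqrt{1-1/R}>c\vartheta$, and define $\epsilon_n$ by (6). Then
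$$\frac{\epsilon_n|J_n|}{\varphi(R^n)}\to\frac b\vartheta\sqrt{1-1/R}>c.$$
By (4), any network that satisfies (5) is almost surely $g$-connected.

In (a), apply Lemma 3 with $\mu=1/\sigma$ and $\beta=1/(2b^2)>1/2$. Its series is $\sum_n1/n$, which diverges. In (b) and (c), apply Lemma 4. In each case, Lemma 2 bounds the success probability for some input by $(2+4\delta)/3$. In (a), we then pass to a $g$-connected realization of the network. Letting $\delta\to0$ gives $r^*\le2/3$.

For the last column, use the alarm protocol. If all inputs are $0$, every agent has $Y_t=X_t$ until the first alarm. By Theorem 2 and (13), the probability of any alarm tends to $0$ as $H\to\infty$, uniformly over the networks. If some input is $1$, that agent keeps the bit $1$. Each bit changes at most once, so it remains to prove agreement.

Let $S$ be the set of agents that hold $0$ forever, and suppose that $S$ is a cut. After a finite time, all agents outside $S$ broadcast $1$. By Assumption 1, some $i\in S$ has $\limsup_k\Omega(k)/\varphi(k)\ge c$, although it never raises an alarm. If $c>(1+1/\sqrt2)/\theta$ and $\kappa$ is small, Lemma 5 shows that this event has probability zero. This proves (b) and (c).

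For (a), choose $\kappa$ with $1+\kappa<c\theta$, and fix a cut $S$. Since the network is deterministic, there are a fixed $i\in S$ and fixed times $k_r\to\infty$ such that $i$ hears from outside $S$ at least $c\varphi(k_r)$ times by time $k_r$. The ratio $\sum_{t\le k_r}X_t/\varphi(k_r)$ tends to zero in probability. After passing to a subsequence, it tends to zero almost surely. On the event that $S$ is exactly the set of agents that hold $0$ forever, (12) then gives
$$\liminf_{r\to\infty}\frac1{\varphi(k_r)}\sum_{t\le k_r}Y_t\ge c\theta>1+\kappa.$$
Agent $i$ would eventually satisfy (10), so this event has probability zero. There are finitely many cuts, and agreement follows. **Q.E.D.**

Since $\theta_m\to\theta$ as $m\to\infty$, rows (a) and (c) show that the double stochasticity assumed in [16] does not remove the gap between deterministic and state-dependent networks when $m$ is large.

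## 5 Conclusion

We have determined how far the connectivity assumption of [16] can be weakened when messages are unlabeled and crossings are guaranteed only in number, at unknown times. Linear averaging needs slightly more than $\sqrt{k\log k}$ crossings. General protocols with bounded signals need, and can work with, a number of order $\sqrt{k\log\log k}$. For single-port networks with Gaussian noise, binary inputs and signals in $[0,1]$, the critical constant is $1/\theta$ when the network is fixed in advance and $(1+1/\sqrt2)/\theta$ when it can react to the past.

Three questions remain open here. We have not decided what happens when $c$ equals a critical value. For state-dependent doubly stochastic networks with fixed $m$, the two bounds in row (c) differ by the factor $\theta_m/\theta$. Finally, when agents may have several neighbors at once, Proposition 2 gives the order of the threshold but not its constant.
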